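# CONVEX RELAXATION WITHOUT QUALIFICATION CONDITIONS: AN EXACT DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Hantoute described the subdifferential of a conjugate function, and hence the argmin set of a lower semicontinuous convex hull, through relative subgradients and a relative asymptotic function. Their intersection-free formulas require a relative continuity condition on the conjugate. We determine the complete or metrizable locally convex spaces on which this condition can be dropped. They are exactly the products $\mathbb R^\kappa$ with $\kappa<\kappa_R$, where $\kappa_R$ is the least number of null sets that can cover a compact Radon probability space. Thus $\mathbb R^{\mathbb N}$ is the only such infinite-dimensional metrizable space, and the validity of the formulas on $\mathbb R^{\omega_1}$ is independent of ZFC, provided ZFC is consistent. The same inequality $\kappa<\kappa_R$ is necessary and sufficient for every nonempty line-free closed convex subset of $\mathbb R^\kappa$ to have an extreme point.

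**Key words.** lower semicontinuous convex hull, relative asymptotic function, argmin set, conical measure, extreme point, Martin's axiom

**AMS subject classifications.** 49J45, 49J52, 46A55, 03E35

## 1. Introduction.

This paper determines how far the hypothesis in the relaxation formulas of Correa and Hantoute [9] can be removed. The hypothesis is automatic in finite dimensions, and we ask on which other spaces the formulas hold for every function.

Let $X$ be a real separated locally convex (lc) space, and let $f:X\to\overline{\mathbb R}$ have a proper conjugate. The problem is to recover the minimizers of the lower semicontinuous (lsc) convex hull $\overline{\rm co}f$ from $f$ itself. For lsc epi-pointed functions on $\mathbb R^n$, Benoist and Hiriart-Urruty [3] obtained

$$\operatorname{argmin}\overline{\rm co}f={\rm co}(\operatorname{argmin}f)+{\rm co}(\operatorname{argmin}f^\infty).$$

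To reach infinite dimensions, Correa and Hantoute introduced a relative subdifferential $\partial^rf$ in [8] and a relative asymptotic function $f^\infty$ in [9]. Both are recalled in section 2. Under the qualification

$$\operatorname{ri}(\operatorname{dom}f^*)\neq\emptyset\ \text{ and the restriction of }f^*\text{ to this set is continuous},\tag{Q}$$

they proved, for every $x^*\in X^*$,

$$\overline{\rm co}(f^\infty)=(\overline{\rm co}f)^\infty,\tag{1}$$

$$\partial f^*(x^*)=\overline{\rm co}\big((\partial^rf)^{-1}(x^*)+(\partial f^\infty)^{-1}(x^*)\big),\tag{2}$$

$$\partial f^*(x^*)=\bigcap_{\varepsilon>0}\overline{\rm co}\big((\partial_\varepsilon f)^{-1}(x^*)+(\partial f^\infty)^{-1}(x^*)\big),\tag{3}$$

$$\partial f^*(x^*)=\overline{\rm co}\big((\partial^rf)^{-1}(x^*)+{\rm N}_{\operatorname{dom}f^*}(x^*)\big),\tag{4}$$

$$\partial f^*(x^*)=\overline{\rm co}\big((\partial^rf)^{-1}(x^*)\big)\quad\text{if $f$ is positively homogeneous}.\tag{5}$$

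These are, in order, Theorems 7, 9(i), 10(i), Proposition 2(i), and Theorem 3(i) of [9]. Taking $x^*$ to be the origin gives formulas for $\operatorname{argmin}\overline{\rm co}f$. For comparison we also consider

$$\partial f^*(x^*)=\bigcap_{\varepsilon>0}\overline{\rm co}\big((\partial_\varepsilon f)^{-1}(x^*)+{\rm N}_{\operatorname{dom}f^*}(x^*)\big),\tag{6}$$

which uses neither of the two relative notions.

The known descriptions of $\partial f^*$ that need no qualification contain a further intersection, for instance over finite-dimensional subspaces of $X^*$; see [8, 9, 11, 14]. Other results avoid that intersection through compactness. Bru and de Siqueira Pedra [4] work on a compact convex domain. Ruf and Schmidt [15, Corollary 1] assume that $f$ has compact sublevel sets and that $\operatorname{dom}f^*$ contains a balanced absorbing set.

We impose no such condition on $f$. Define

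$$\kappa_R:=\min\{\kappa\mid\text{some compact Hausdorff space with a Radon probability is a union of $\kappa$ null sets}\}.$$

Countable additivity and the example of Lebesgue measure give $\aleph_1\le\kappa_R\le\mathfrak c:=2^{\aleph_0}$. Our main result, Theorem 11, concerns spaces $X$ that are complete or metrizable. On such a space, any one of (1)–(5) holds for all functions with proper conjugate if and only if

$$X\cong\mathbb R^\kappa\quad\text{with}\quad\kappa<\kappa_R.$$

Formula (6) holds for all such functions if and only if $X$ is a product of lines, with no bound on the number of factors. The threshold is therefore a feature of the two relative notions. It follows that (Q) can be dropped from (1)–(5) on $\mathbb R^{\mathbb N}$, but neither on $\mathbb R^{\mathfrak c}$ nor on any infinite-dimensional normed space. On $\mathbb R^{\omega_1}$ the question is undecidable.

The method also yields a result in convex geometry. Klee [13] proved that a locally compact line-free closed convex set is the closed convex hull of its extreme points and extreme half-lines. Choquet's theory of caps covers pointed closed convex cones in $\mathbb R^{\mathbb N}$, whereas in sufficiently large products there are such cones with no extreme ray; see [5, 6] and also [1, 2]. Theorem 12 shows that the transition occurs exactly at $\kappa_R$. We have not found this threshold in the literature.

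Several of our tools are classical. Conical measures, the closedness of sums in weakly complete cones, and the Milman-type argument in Proposition 10 come from Choquet's theory, from which the countable case of Theorem 5 can also be derived. The envelope property of maximal measures used in Theorem 7 is Mokobodzki's; see [6, 7]. The effect of Martin's axiom on Radon measures is standard [10]. What we add is the selection of a point from a conical measure below $\kappa_R$ (Lemma 4), a matching construction at $\kappa_R$ (Proposition 10), and the resulting characterizations.

Section 2 fixes the notation. Section 3 reduces the formulas to a property of cones, which section 4 establishes in small products. Section 5 contains the counterexamples, and section 6 the final statements.

## 2. Notation.

All spaces are real and separated, the origin is $\theta$, and $X^*$ carries the weak\* topology unless otherwise stated. The symbol $\cong$ denotes isomorphism of topological vector spaces. We write ${\rm cl}^w$, ${\rm I}_S$, $\sigma_S$, and ${\rm N}_S$ for the weak closure (or weak lsc hull), the indicator function, the support function, and the normal cone. A sum of sets is empty if one summand is empty.

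A *cone* is a nonempty set $A$ with $\mathbb R_+A\subset A$; it need not be convex. We denote by $A^+$ the set of continuous linear functionals that are nonnegative on $A$. The *lineality space* of a closed convex cone $K$ is $K\cap(-K)=(K^+)^\perp$, and $K$ is *pointed* if this space is $\{\theta\}$. An *extreme half-line* of a convex set is a half-line that is a face of it. For pointed cones these are the extreme rays.

We call $f:X\to\overline{\mathbb R}$ *admissible* if $f^*$ is proper. In this case $\overline{\rm co}f=f^{**}$. As usual, $x^*\in\partial_\varepsilon f(x)$ means $f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon$, and $\partial f^*$ takes its values in $X$.

Let $M_f$ be the closed linear span of $\operatorname{dom}f^*-\operatorname{dom}f^*$, and put $\tau_f:=\sigma(X,M_f)$. Following [9], $x^*\in\partial^rf(x)$ means that $x^*\in\operatorname{dom}f^*$ and that some net $x_\gamma$, converging to $x$ for $\tau_f$, satisfies $f(x_\gamma)-\langle x^*,x_\gamma\rangle\to-f^*(x^*)$. The relative asymptotic function is

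$$f^\infty(x):=\liminf_{s\to0^+,\ y\to x\ (\tau_f)}\big(sf(y/s)-\langle z^*,y-x\rangle\big),$$

which does not depend on the choice of $z^*\in\operatorname{dom}f^*$. By [9, section 4], for every admissible $f$ the function $f^\infty$ is positively homogeneous, vanishes at $\theta$, and satisfies

$$f^\infty\ge\sigma_{\operatorname{dom}f^*}=(\overline{\rm co}f)^\infty,\qquad(f-z^*)^\infty=f^\infty-z^*.$$

Here $(\overline{\rm co}f)^\infty$ coincides with the usual recession function.

We say that one of the formulas (1)–(6) *holds on $X$* if it is true for every admissible $f$ (positively homogeneous in the case of (5)) and every $x^*\in X^*$.

Both sides of (2)–(6) are empty when $x^*\notin\operatorname{dom}f^*$. Otherwise we may replace $f$ by $f-x^*+f^*(x^*)$. This does not affect the truth of (1), and it preserves positive homogeneity. It is thus enough to consider $x^*=\theta$ and *normalized* functions, meaning those with $\inf f=0$. For such $f$ we set

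$$C_f:=\partial f^*(\theta)=\{\overline{\rm co}f=0\},\qquad R_f:=(\partial^rf)^{-1}(\theta)=\bigcap_{\varepsilon>0}{\rm cl}_{\tau_f}\{f\le\varepsilon\},$$

$$Z_f:=(\partial f^\infty)^{-1}(\theta)=\{f^\infty=0\},\qquad N_f:={\rm N}_{\operatorname{dom}f^*}(\theta)=\{(\overline{\rm co}f)^\infty=0\}.$$

Since $\overline{\rm co}f$ is $\tau_f$-lsc, we have $R_f\subset C_f$. Moreover $Z_f\subset N_f$, and $\overline{\rm co}f$ does not increase along the directions of $N_f$. Hence the inclusions "$\supset$" in (2)–(6) always hold.

Finally, the weak topology of $X/M_f^\perp$ is the quotient of the weak topology of $X$ [16, IV.4.1]. Therefore

$${\rm cl}_{\tau_f}S={\rm cl}^w(S+M_f^\perp)\quad\text{for every }S\subset X.\tag{7}$$

## 3. Subdifferential of the conjugate via faces of cones.

In this section $X$ is an arbitrary lc space.

**Definition 1.** *A cone $A$ in an lc space $E$ is* saturated *if it is weakly closed and $A+L=A$, where $L$ is the lineality space of $\overline{\rm co}A$. The space $E$ has the* face property *if, for every saturated cone $A$ and every $e\in A^+$,*

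$$(\overline{\rm co}A)\cap\ker e=\overline{\rm co}(A\cap\ker e).$$

We write the points of $X\times\mathbb R^2$ as $(x,r,s)$, and we also use $r,s$ for the last two coordinate functionals. For a normalized $f$, let

$$G_f:=\{s(x,r,1)\mid s>0,\ (x,r)\in\operatorname{epi}f\},\qquad K_f:=\overline{\rm co}\,G_f,$$

and let $A_f$ be the closure of $G_f$ in $(X,\tau_f)\times\mathbb R^2$.

**Lemma 1.** *The cone $A_f$ is saturated, $\overline{\rm co}A_f=K_f$, and the lineality space of $K_f$ is $M_f^\perp\times\{(0,0)\}$. Moreover,*

$$(x,r,0)\in K_f\iff(\overline{\rm co}f)^\infty(x)\le r,\qquad(x,0,1)\in K_f\iff x\in C_f,$$

$$(x,r,0)\in A_f\iff f^\infty(x)\le r,\qquad(x,0,1)\in A_f\iff x\in R_f.$$

*Proof.* Consider the closed convex cone

$$K:=\{(x,r,s)\mid s\ge0,\ \langle x^*,x\rangle\le r+sf^*(x^*)\text{ for all }x^*\in\operatorname{dom}f^*\}.$$

It contains $G_f$. Its section at $s=1$ is $\overline{\rm co}(\operatorname{epi}f)\times\{1\}\subset K_f$, and each of its points is a limit of points of $K$ with $s>0$. Thus $K=K_f$. This gives the first two equivalences and, since $\theta\in\operatorname{dom}f^*$, the lineality space.

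The cone $K$ is closed in $(X,\tau_f)\times\mathbb R^2$. Hence $A_f\subset K_f$, and so $\overline{\rm co}A_f=K_f$. By its definition, $A_f$ is weakly closed and invariant under $M_f^\perp\times\{(0,0)\}$. The last two equivalences follow from the definitions of $f^\infty$ and $R_f$, because $G_f=\{(y,\rho,s)\mid s>0,\ sf(y/s)\le\rho\}$. ∎

**Proposition 2.** *If $X\times\mathbb R^2$ has the face property, then (1)–(6) hold on $X$.*

*Proof.* Let $f$ be normalized, so that $r,s\in A_f^+$. By Lemma 1, the face property with $e=s$ says that $\operatorname{epi}(\overline{\rm co}f)^\infty=\overline{\rm co}(\operatorname{epi}f^\infty)$. This is (1).

Let $x\in C_f$. The face property with $e=r$ places $(x,0,1)$ in the closed convex hull of

$$\{s(y,0,1)\mid s>0,\ y\in R_f\}\cup\big(Z_f\times\{(0,0)\}\big).\tag{8}$$

In particular $R_f\ne\emptyset$. Suppose that $u\in X^*$ satisfies $u\le\alpha$ on $R_f+Z_f$. As $Z_f$ is a cone, $u\le\alpha$ on $R_f$ and $u\le0$ on $Z_f$. The functional $(y,r,s)\mapsto\langle u,y\rangle-\alpha s$ is then nonpositive on (8), so $\langle u,x\rangle\le\alpha$. By separation, $x\in\overline{\rm co}(R_f+Z_f)$. This proves (2).

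Since $Z_f+M_f^\perp=Z_f$, identity (7) gives $R_f+Z_f\subset{\rm cl}^w(\{f\le\varepsilon\}+Z_f)$ for every $\varepsilon>0$. Hence (2) implies (3). Formulas (4) and (6) follow from (2) and (3), because $Z_f\subset N_f$. If $f$ is positively homogeneous, then $sf(y/s)=f(y)$. Thus $R_f$ equals the cone $Z_f$, and (2) reduces to (5). ∎

## 4. Analysis in products of lines.

The dual of $\mathbb R^I$ consists of the finite linear combinations of the coordinates, and $\mathbb R^I$ is the full algebraic dual of that space. The next lemma is classical.

**Lemma 3.** *Let $K\subset\mathbb R^I$ be a closed convex cone with lineality space $L$.*

(i) *There is an isomorphism $\mathbb R^I\cong\mathbb R^J\times\mathbb R^{J'}$, with $|J|\le|I|$, that maps $L$ onto $\{\theta\}\times\mathbb R^{J'}$ and $K$ into $\mathbb R_+^J\times\mathbb R^{J'}$.*

(ii) *If $B_1,\dots,B_n\subset K$ are closed and $B_k+L=B_k$ for each $k$, then $B_1+\dots+B_n$ is closed.*

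*Proof.* Choose a basis $(p_j)_{j\in J}$ of $\operatorname{span}K^+$ inside $K^+$, and extend it to a basis of the dual. Using these functionals as coordinates gives (i).

For (ii) we may now assume that $B_k\subset\mathbb R_+^J$. If a net of sums converges, then each coordinate of each summand is eventually bounded. Along a universal subnet all the summands therefore converge. ∎

Let $A\subset\mathbb R_+^J$ be a closed cone. Denote by $\mathcal S(A)$ the set of restrictions to $A$ of finite maxima of continuous linear functionals, and put $H(A):=\mathcal S(A)-\mathcal S(A)$. The members of this vector space are continuous and positively homogeneous. Since $A$ lies in the orthant,

$$\text{for each $h\in H(A)$ there is a continuous linear $p$ with $|h|\le p$ on $A$}.\tag{9}$$

A *conical measure* on $A$ is a positive linear functional on $H(A)$. The following selection lemma is the point at which $\kappa_R$ enters.

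**Lemma 4.** *Let $|J|<\kappa_R$, let $\lambda$ be a conical measure on a closed cone $A\subset\mathbb R_+^J$, and let $u$ be a continuous linear functional with $\lambda(u)>0$. Let $\mathcal Q$ be a collection of fewer than $\kappa_R$ sets of nonnegative members of $H(A)$, and suppose that $\inf_{q\in Q}\lambda(q)=0$ for every $Q\in\mathcal Q$. Then there is $a\in A$ with*

$$u(a)=1\quad\text{and}\quad\inf_{q\in Q}q(a)=0\ \text{ for every }Q\in\mathcal Q.$$

*Proof.* The finite sums of evaluations at points of $A$ form a convex cone in the algebraic dual of $H(A)$. Its dual cone consists of the nonnegative members of $H(A)$. By the bipolar theorem, $\lambda$ is the pointwise limit of a net of finite sums $\lambda_\gamma=\sum_k\delta_{a_{\gamma,k}}$.

On the nonempty closed set $T:=A\cap\{u=1\}$, consider the measures

$$\nu_\gamma:=\sum_{k:\,u(a_{\gamma,k})>0}u(a_{\gamma,k})\,\delta_{a_{\gamma,k}/u(a_{\gamma,k})}.$$

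Their masses $\lambda_\gamma(u^+)$ converge to $\lambda(u^+)\in(0,\infty)$. After passing to a subnet, $\nu_\gamma$ converges weak\* to a nonzero Radon measure $\nu$ on the Stone–Čech compactification $\beta T$.

Let $q\in H(A)$ be nonnegative, and let $\bar q:\beta T\to[0,\infty]$ be the continuous extension of $q|_T$. Homogeneity gives $\int q\,d\nu_\gamma\le\lambda_\gamma(q)$. Hence $\int\min\{\bar q,m\}\,d\nu\le\lambda(q)$ for every $m$, and so

$$\int\bar q\,d\nu\le\lambda(q).$$

For each coordinate $p_j$, the set $\{\bar p_j=\infty\}$ is therefore $\nu$-null. For each $Q\in\mathcal Q$, choose $q_{Q,n}\in Q$ with $\lambda(q_{Q,n})\to0$. Then $\{\inf_n\bar q_{Q,n}>0\}$ is also $\nu$-null.

We have listed fewer than $\kappa_R$ null sets, so some $\omega\in\beta T$ lies in none of them. A net in $T$ that converges to $\omega$ converges in $\mathbb R^J$ to $a:=(\bar p_j(\omega))_{j\in J}$. Thus $a\in T$. By continuity, $q(a)=\bar q(\omega)$ for every nonnegative $q\in H(A)$, and the conclusion follows. ∎

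Let $\Sigma(I)$ denote the subspace of $\mathbb R^I$ formed by the vectors with countable support.

**Theorem 5.** *The following spaces have the face property:*

(i) *$\mathbb R^I$, when $|I|<\kappa_R$;*

(ii) *$\Sigma(I)$, for every set $I$.*

*Proof.* Let $A$ be a saturated cone, $e\in A^+$, and $x\in(\overline{\rm co}A)\cap\ker e$. We must show that $x\in\overline{\rm co}(A\cap\ker e)$.

(i) The functional $e$ vanishes on the lineality space of $\overline{\rm co}A$, and $A$ is invariant under that space. By Lemma 3(i), we may assume that $A$ is a closed cone in $\mathbb R_+^J$ with $|J|<\kappa_R$.

Choose finite sums $\sum_ka_{\gamma,k}\to x$ with $a_{\gamma,k}\in A$. By (9), along a universal subnet the functionals $\sum_k\delta_{a_{\gamma,k}}$ converge pointwise on $H(A)$. Their limit is a conical measure $\lambda$ with $\lambda(p)=p(x)$ for every continuous linear $p$. In particular, $\lambda(e)=0$.

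If $x\notin\overline{\rm co}(A\cap\ker e)$, there is a continuous linear $u$ with $u(x)>0$ and $u\le0$ on $A\cap\ker e$. Lemma 4, applied with $\mathcal Q=\{\{e\}\}$, gives $a\in A\cap\ker e$ with $u(a)=1$. This is a contradiction.

(ii) Let $\pi_J$ be the projection that sets the coordinates outside $J$ to zero. Start with a countable set $J_0$ containing the support of $x$. Given a countable $J_n$, choose a countable $D_n\subset A$ with $\pi_{J_n}D_n$ dense in $\pi_{J_n}A$. Obtain $J_{n+1}$ by adding to $J_n$ the supports of the members of $D_n$. Put $J:=\bigcup_nJ_n$.

For $a\in A$, every neighborhood of $\pi_Ja$ meets $\bigcup_nD_n$, so $\pi_Ja\in A$. Consequently $A':=\pi_JA=A\cap\mathbb R^J$ is a closed cone in $\mathbb R^J$, and $x=\pi_Jx\in\overline{\rm co}A'$. The lineality space of $\overline{\rm co}A'$ lies both in $\mathbb R^J$ and in that of $\overline{\rm co}A$. Hence $A'$ is saturated. Since $J$ is countable, (i) gives $x\in\overline{\rm co}(A'\cap\ker e)$. ∎

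Formula (6) needs only the closedness of sums.

**Proposition 6.** *Formula (6) holds on $\mathbb R^I$ for every set $I$.*

*Proof.* Let $f$ be normalized, $x\in C_f$, and $\varepsilon>0$. Let $L$ be the lineality space of $K_f$, and put

$$K_1:=\overline{\rm co}\big((G_f\cap\{r\le\varepsilon s\})+L\big),\qquad K_2:=\overline{\rm co}\big((G_f\cap\{r\ge\varepsilon s\})+L\big).$$

Lemma 3(ii) gives $K_f=K_1+K_2$. We have $r\ge0$ on $K_1$ and $r\ge\varepsilon s\ge0$ on $K_2$. Hence there is $z$ with $(x-z,0,1)\in K_1$ and $(z,0,0)\in K_2$. By Lemma 1, $z\in N_f$.

Suppose that $u\le\alpha$ on $\{f\le\varepsilon\}+N_f$. Then $u\le0$ on $N_f$, so $u$ vanishes on $M_f^\perp\subset N_f$. It follows that $\langle u,y\rangle\le\alpha s$ for all $(y,r,s)\in K_1$. Thus $\langle u,x\rangle\le\langle u,x-z\rangle\le\alpha$, and separation completes the proof. ∎

Applied to a maximal conical measure, Lemma 4 produces extreme points.

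**Theorem 7.** *If $|I|<\kappa_R$, every nonempty line-free closed convex set $C\subset\mathbb R^I$ has an extreme point.*

*Proof.* Let $K$ be the closed cone generated by $C\times\{1\}$, let $u$ be the last coordinate, and fix $x\in C\times\{1\}$. The cone $K$ is convex and pointed, and $K\cap\{u=1\}=C\times\{1\}$. By Lemma 3(i), we may assume that $K\subset\mathbb R_+^J$ with $|J|<\kappa_R$. Write $\mathcal S:=\mathcal S(K)$.

Let $\Lambda$ be the set of conical measures $\lambda$ on $K$ with $\lambda(p)=p(x)$ for every continuous linear $p$. It contains $\delta_x$, and by (9) it is compact for pointwise convergence. Order $\Lambda$ by pointwise comparison on $\mathcal S$. By compactness every chain has an upper bound, so $\Lambda$ has a maximal element $\lambda$. Define

$$\rho(h):=\inf\{\lambda(\psi)\mid\psi\in-\mathcal S,\ \psi\ge h\},\qquad h\in H(K).$$

This functional is sublinear. It is finite by (9) and the inequality $\rho\ge\lambda$.

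We claim that $\rho=\lambda$. Given $h$, the Hahn–Banach theorem provides a linear $\lambda'\le\rho$ with $\lambda'(h)=\rho(h)$. Since $\rho\le0$ on nonpositive functions, $\lambda'$ is positive. Since $\rho=\lambda$ on $-\mathcal S$, we have $\lambda'\ge\lambda$ on $\mathcal S$, with equality on linear functionals. Thus $\lambda'\in\Lambda$, and maximality gives $\lambda'=\lambda$. This proves the claim.

For each finite rational combination $v$ of the coordinates, put

$$Q_v:=\{\psi-|v|\ \mid\ \psi\in-\mathcal S,\ \psi\ge|v|\}.$$

By the claim, $\lambda$ has infimum zero on $Q_v$. There are at most $\max\{|J|,\aleph_0\}<\kappa_R$ such sets. Lemma 4 yields $a\in K$ with $u(a)=1$ and

$$|v(a)|=\inf\{\psi(a)\mid\psi\in-\mathcal S,\ \psi\ge|v|\}\quad\text{for every such }v.$$

Suppose that $a=(b+c)/2$ with $b,c\in K\cap\{u=1\}$. The members of $-\mathcal S$ are concave, so $|v(a)|\ge(|v(b)|+|v(c)|)/2$. This means that $v(b)v(c)\ge0$. By approximation the same inequality holds for all continuous linear $v$, which forces $b$ and $c$ to be linearly dependent. As $u(b)=u(c)=1$, we get $b=c$. Hence $a$ is an extreme point of $C\times\{1\}$. ∎

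## 5. Counterexamples.

The counterexamples to (1)–(5) all come from one configuration.

**Definition 2.** *A decreasing sequence $(S_n)_{n\ge1}$ of subsets of an lc space $Y$ is* escaping *if there are $b\in Y$ and $P\subset Y^*$ such that*

(a) *$b\in\overline{\rm co}S_n$ for every $n$;*

(b) *every $p\in P$ is bounded below on $S_1$;*

(c) *the $\sigma(Y,P)$-closures of the sets $S_n$ have empty intersection.*

**Proposition 8.** *If $Y$ has an escaping sequence, then each of (1)–(5) fails for some weakly lsc admissible function on $X=Y\times\mathbb R$.*

*Proof.* By (c), for $y\in S_1$ there is a largest integer $n(y)$ with $y\in S_{n(y)}$. Define three functions, equal to $+\infty$ at all points not listed:

$$\begin{aligned}
&f_1(y,1):=1/n(y)&&(y\in S_1);\\
&f_2(\theta):=0,\quad f_2(ty,t):=t/n(y)&&(t>0,\ y\in S_1);\\
&f_3(\theta):=0,\quad f_3(ny,n):=1&&(n\ge1,\ y\in S_n).
\end{aligned}$$

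They are normalized, and $f_2$ is positively homogeneous. The functionals $(\theta,-1)$ and $(-p,\inf_{S_1}p)$, $p\in P$, are nonpositive on their domains. These functionals therefore belong to each $\operatorname{dom}f_k^*$, and $\tau_{f_k}$ is at least as fine as the topology of $(Y,\sigma(Y,P))\times\mathbb R$. Consequently,

$$\text{if }y_\gamma\in S_{n_\gamma},\ n_\gamma\to\infty,\ t_\gamma>0,\text{ and }t_\gamma(y_\gamma,1)\to(y,t)\text{ for }\tau_{f_k},\text{ then }t=0.\tag{10}$$

Indeed, otherwise $y/t$ would belong to all the closures in (c).

By (a), $(b,1)$ belongs to $C_{f_1}$ and to $C_{f_2}$. By (10), $R_{f_1}=\emptyset$ and $R_{f_2}\subset Y\times\{0\}$. Thus $f_1$ violates (2) and (4), and $f_2$ violates (5).

Let $g:=\overline{\rm co}f_3$. Then $g(\theta)=0$ and $g(nb,n)\le1$ for all $n$. By convexity, $g$ vanishes on $\mathbb R_+(b,1)$. Hence $(b,1)\in C_{f_3}$ and $g^\infty(b,1)=0$.

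On the other hand, if $f_3^\infty(y,t)<\infty$, then $(y,t)$ is a $\tau_{f_3}$-limit of points $s_\gamma z_\gamma$ with $s_\gamma\to0^+$ and $z_\gamma\in\operatorname{dom}f_3$. If $t\ne0$, then eventually $z_\gamma=n_\gamma(y_\gamma,1)$ with $y_\gamma\in S_{n_\gamma}$ and $s_\gamma n_\gamma\to t$. This forces $n_\gamma\to\infty$ and contradicts (10). Hence $\operatorname{dom}f_3^\infty\subset Y\times\{0\}$, and (1) fails at $(b,1)$. Since $\{f_3<1\}=\{\theta\}$, formula (3) fails too.

Finally, replacing a normalized $f$ by ${\rm cl}^wf$ changes neither $f^*$ nor $A_f$. By Lemma 1, it changes none of $C_f$, $R_f$, $N_f$, $f^\infty$. It preserves positive homogeneity, and $\{{\rm cl}^wf\le1/2\}\subset{\rm cl}^w\{f<1\}$. The weak lsc hulls are therefore counterexamples as well. ∎

**Proposition 9.** *Suppose that the topology of $Y$ differs from its weak topology, or that $Y$ is not weakly sequentially complete. Then each of (1)–(6) fails for some weakly lsc admissible function on $Y\times\mathbb R$.*

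*Proof.* We first find a sequence $(y_k)\subset Y$ and a set $P\subset Y^*$ such that

$$\xi(p):=\lim_k\langle p,y_k\rangle\in\mathbb R\text{ exists for all }p\in P,\text{ but no }y\in Y\text{ has }\langle p,y\rangle=\xi(p)\text{ for all }p\in P.\tag{11}$$

In the second case, take $P=Y^*$ and a weakly Cauchy sequence with no weak limit.

In the first case, some continuous seminorm $q$ has a kernel of infinite codimension. Induction and the Hahn–Banach theorem in $Y/\ker q$ give a biorthogonal sequence $(y_k,p_k)$ with each $p_k$ continuous for $q$. Rescale it so that $|p_k|\le2^{-k}q$. Then $p_0:=\sum_{k\ge1}p_k$ belongs to $Y^*$. For $P:=\{p_0,p_1,\dots\}$ we have $\xi(p_0)=1$ and $\xi(p_k)=0$ for $k\ge1$, so (11) holds.

The sets $S_n:=\{\pm y_k\mid k\ge n\}$ form an escaping sequence with $b=\theta$. Indeed, the closures of their images in $\mathbb R^P$ intersect in $\{\xi,-\xi\}$, which misses the image of $Y$. Proposition 8 now applies to (1)–(5).

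For (6), set $f(-y_k,0):=0$ and $f((k-1)y_k,k):=1$ for $k\ge1$, and $f:=+\infty$ elsewhere. Since

$$(\theta,1)=\big(1-\tfrac1k\big)(-y_k,0)+\tfrac1k\big((k-1)y_k,k\big),$$

we have $(\theta,1)\in C_f$. For $p\in P$ and $\delta>0$, the functionals $(\pm p,\mp\xi(p)-\delta)$ are bounded above on $\operatorname{dom}f$, so they belong to $\operatorname{dom}f^*$. Letting $\delta\to0$, we see that every $(y,t)\in N_f$ satisfies $\langle p,y\rangle=t\xi(p)$ for all $p\in P$. By (11), $t=0$. As $\{f<1\}\subset Y\times\{0\}$, formula (6) fails for both $f$ and ${\rm cl}^wf$. ∎

The next construction shows that the bounds in Theorems 5(i) and 7 are exact.

**Proposition 10.** *If $\kappa\ge\kappa_R$, then*

(i) *$\mathbb R^\kappa$ has an escaping sequence;*

(ii) *there is a closed set $S\subset\mathbb R_+^\kappa$ such that some coordinate is strictly positive on $S$ but vanishes at a point of $\overline{\rm co}S$;*

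(iii) *$\mathbb R_+^\kappa$ contains a nonzero closed convex cone with no extreme ray.*

*Proof.* Let $\Omega$ be a compact Hausdorff space with a Radon probability $\mu$, covered by null sets $\Omega_i$, $i\in I$. Repeating sets if necessary, we may assume that $|I|=\kappa$. Choose open sets $U_{i,1}\supset U_{i,2}\supset\dots\supset\Omega_i$ with $\mu(U_{i,k})\le2^{-k}$. Let $w_i(\omega)\in[0,\infty]$ be the number of indices $k$ with $\omega\in U_{i,k}$. Since $\mu\{w_i\ge k\}\le2^{-k}$, all moments of $w_i$ are finite.

In $Y:=\mathbb R^{I\times\{1,2,\dots\}}\cong\mathbb R^\kappa$, put

$$a(\omega,m):=\big(\min\{w_i(\omega),m\}^d\big)_{i,d},\qquad S_n:=\{a(\omega,m)\mid\omega\in\Omega,\ m\in\mathbb N,\ m\ge n\}.$$

(i) Let $P$ be the set of coordinates, so that (b) holds. By separation, the coordinatewise integral $b_m:=\int a(\omega,m)\,d\mu(\omega)$ belongs to $\overline{\rm co}\{a(\omega,m)\mid\omega\in\Omega\}$. By monotone convergence, $b_m\to b:=(\int w_i^d\,d\mu)_{i,d}\in Y$. This gives (a).

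If (c) failed, some net $a(\omega_\gamma,m_\gamma)$ with $m_\gamma\to\infty$ would converge in $Y$. By compactness we may assume that $\omega_\gamma\to\omega$, and $\omega\in\Omega_i$ for some $i$. For each $k$, the net $\omega_\gamma$ is eventually in $U_{i,k}$. The coordinate $(i,1)$ of $a(\omega_\gamma,m_\gamma)$ therefore tends to infinity, a contradiction.

(ii) Identify $Y\times\mathbb R^2$ with $\mathbb R^\kappa$ by relabeling the coordinates. Let $A$ be the closure of

$$\{s\,(a(\omega,m),1/m,1)\mid s\ge0,\ \omega\in\Omega,\ m=1,2,\dots\}.$$

We claim that

$$A\cap\{r=0\}=\{\theta\}.\tag{12}$$

Let $(y,0,s)\in A$. If $s>0$, then $y/s$ lies in the closure of every $S_n$, contrary to (c). So $s=0$. The identities $y_{i,d}^2=s\,y_{i,2d}$ hold on $A$ by continuity, and they give $y=\theta$. This proves (12).

The coordinate $r$ is thus strictly positive on $S:=A\cap\{s=1\}$. However, $(b,0,1)=\lim_m(b_m,1/m,1)$ belongs to $\overline{\rm co}S$.

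(iii) Put $K:=\overline{\rm co}A$ and $F:=K\cap\{r=0\}$. Then $F$ is a closed face of $K$ containing $(b,0,1)$. Suppose that $z\ne\theta$ generates an extreme ray of $F$, and hence of $K$. By (12), $z\notin A$. So there are $\delta>0$ and a finite nonempty set $P_0$ of coordinates such that no $a\in A$ satisfies $|p(a)-p(z)|<\delta$ for all $p\in P_0$.

Choose a continuous linear $u$ with $u(z)=1$, and let $u_1,\dots,u_n$ be the functionals

$$\delta u\pm\big(p-p(z)u\big),\qquad p\in P_0.$$

Each of them equals $\delta$ at $z$. They cannot all be positive at a point $a\in A$, since then $u(a)>0$ and $a/u(a)\in A$ would contradict the choice of $P_0$. Hence $A$ is the union of the cones $A\cap\{u_k\le0\}$, and Lemma 3(ii) gives

$$K=\sum_{k=1}^n\overline{\rm co}\big(A\cap\{u_k\le0\}\big).$$

Write $z=\sum_kz_k$ accordingly. By extremality, each $z_k$ is a nonnegative multiple of $z$. Since $u_k(z_k)\le0<u_k(z)$, every $z_k$ is zero, a contradiction. ∎

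## 6. Final characterizations.

**Theorem 11.** *Let $X$ be a separated lc space that is complete or metrizable. The following are equivalent:*

(i) *at least one of (1)–(5) holds on $X$;*

(ii) *all of (1)–(5) hold on $X$;*

(iii) *$X\cong\mathbb R^\kappa$ for some cardinal $\kappa<\kappa_R$.*

*Moreover, (6) holds on $X$ if and only if $X\cong\mathbb R^\kappa$ for some cardinal $\kappa$. Both characterizations remain true if the formulas are required only for weakly lsc functions.*

*Proof.* Theorem 5(i) and Proposition 2 show that (iii) implies (ii), which implies (i). Proposition 6 gives (6) on every product of lines.

Conversely, assume that one of (1)–(6) holds for all weakly lsc admissible functions on $X$. We may suppose that $X\ne\{\theta\}$ and write $X\cong Y\times\mathbb R$, where $Y$ is a closed hyperplane. By Proposition 9, $Y$ carries its weak topology and is sequentially complete. Since $Y$ is complete or metrizable, it is complete in either case.

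A space with its weak topology is a dense subspace of the algebraic dual of its dual. Therefore $Y\cong\mathbb R^\lambda$, where $\lambda$ is the algebraic dimension of $Y^*$, and $X\cong\mathbb R^{\lambda+1}$. If the formula in question is one of (1)–(5), then Propositions 8 and 10(i) force $\lambda<\kappa_R$. Hence $\lambda+1<\kappa_R$. ∎

Below the threshold, the closure of the sum in (2) can also be removed. In [9, Theorem 9(ii)] this stronger form was obtained under (Q) together with $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$.

**Theorem 12.** *For a cardinal $\kappa$, the following are equivalent:*

(i) *$\kappa<\kappa_R$;*

(ii) *for every admissible $f$ on $\mathbb R^\kappa$ and every $x^*$,*

$$\partial f^*(x^*)=\overline{\rm co}\big((\partial^rf)^{-1}(x^*)\big)+\overline{\rm co}\big((\partial f^\infty)^{-1}(x^*)\big);$$

(iii) *for every closed $S\subset\mathbb R_+^\kappa$, each continuous linear functional that attains its minimum over $\overline{\rm co}S$ also attains it over $S$;*

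(iv) *every nonempty line-free closed convex subset of $\mathbb R^\kappa$ has an extreme point;*

(v) *every such set is the closed convex hull of its extreme points and extreme half-lines;*

(vi) *every nonzero pointed closed convex cone in $\mathbb R^\kappa$ has an extreme ray.*

*Proof.* (i)⇒(ii). Let $f$ be normalized. By Theorem 11, $C_f$ is the closure of $\overline{\rm co}R_f+\overline{\rm co}Z_f$. The sets $\overline{\rm co}R_f\times\{(0,1)\}$ and $\overline{\rm co}Z_f\times\{(0,0)\}$ are closed subsets of $K_f$, invariant under its lineality space. Their sum is closed by Lemma 3(ii).

(ii)⇒(iii). Let $u$ attain its minimum over $\overline{\rm co}S$, and take $f={\rm I}_S$. Then $\partial f^*(-u)\ne\emptyset$, so $(\partial^rf)^{-1}(-u)$ contains a point $x$. The set $\operatorname{dom}f^*$ contains $\theta$ and the negatives of all coordinates, so $\tau_f$ is the product topology. Hence $x\in S$ and $u(x)=\inf_Su$.

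(iii)⇒(i) and (vi)⇒(i) follow from Proposition 10, and (i)⇒(iv) is Theorem 7.

(iv)⇒(v). We use Klee's hyperplane argument [13]. Let $C'$ be the closed convex hull of the extreme points and extreme half-lines of $C$; it is nonempty by (iv). Suppose that $x\in C\setminus C'$. Choose a continuous linear $u$ with $u(x)>\sup_{C'}u$, and an extreme point $z$ of $C\cap\{u=u(x)\}$. The subspace

$$V:=\{v\mid z\pm tv\in C\text{ for some }t>0\}$$

meets $\ker u$ only at $\theta$, so $\dim V\le1$. The smallest face of $C$ containing $z$ is $C\cap(z+V)$, which is therefore a point, a closed segment, or a closed half-line. In each case it lies in $C'$. This contradicts $u(z)=u(x)$.

(v)⇒(vi) holds because the only extreme point of a pointed convex cone is $\theta$. ∎

**Corollary 13.** *Each of (1)–(5) has the following properties.*

(i) *It holds on a metrizable lc space if and only if that space is isomorphic to some $\mathbb R^n$ or to $\mathbb R^{\mathbb N}$.*

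(ii) *It fails on $\mathbb R^{\mathfrak c}$.*

(iii) *If ZFC is consistent, its validity on $\mathbb R^{\omega_1}$ is independent of ZFC.*

*The independence in (iii) also applies to each assertion of Theorem 12 with $\kappa=\aleph_1$.*

*Proof.* Assertions (i) and (ii) follow from Theorem 11 and $\aleph_1\le\kappa_R\le\mathfrak c$, since uncountable products of lines are not metrizable.

The continuum hypothesis gives $\kappa_R=\aleph_1$. Martin's axiom gives $\kappa_R=\mathfrak c$, by the following standard argument. In a compact Radon probability space, order the compact sets of positive measure by inclusion. Incompatible sets have null intersection, so the countable chain condition holds. By inner regularity, the sets that miss a given null set form a dense family. Given fewer than $\mathfrak c$ null sets, Martin's axiom provides a filter meeting all the corresponding dense families. By compactness its members have a common point, and this point lies in none of the null sets.

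Both the continuum hypothesis and Martin's axiom with $\mathfrak c>\aleph_1$ are consistent relative to ZFC [12]. Theorems 11 and 12 now give the independence statements. ∎

*Remark 1.* (i) Let $f$ be lsc and admissible on $\mathbb R^{\mathbb N}$, and suppose that $\operatorname{dom}f^*$ affinely spans the dual. This is the case when $f$ is bounded below and its domain lies in $\mathbb R_+^{\mathbb N}$. Then $\tau_f$ is the product topology, and Theorem 12(ii) gives

$$\operatorname{argmin}\overline{\rm co}f=\overline{\rm co}(\operatorname{argmin}f)+\overline{\rm co}(\operatorname{argmin}f^\infty).$$

Such functions need not satisfy (Q) for any compatible topology on the dual. For example, the conjugate of ${\rm I}_{\mathbb R_+^{\mathbb N}}$ has a domain that spans the dual but has no algebraic interior point.

(ii) The assumption that $X$ is complete or metrizable cannot be omitted from Theorem 11. By Theorem 5(ii) and Proposition 2, formulas (1)–(6) hold on $\Sigma(I)$ for every $I$. When $|I|=\mathfrak c$, formulas (1)–(5) thus hold on $\Sigma(I)$ and fail on its completion $\mathbb R^I$.

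**Conclusion.** Among complete or metrizable lc spaces, the qualification in the Correa–Hantoute formulas (1)–(5) can be removed exactly on products of fewer than $\kappa_R$ lines. The same bound determines the products in which Klee's representation holds for all line-free closed convex sets. We have not classified the spaces that are neither complete nor metrizable, and Remark 1(ii) shows that the answer for them is different.
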